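# SPURIOUS HUBS AND THRESHOLD SELECTION FOR LARGE COVARIANCE/CORRELATION MATRICES UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

Thresholding estimators of sparse covariance matrices are tuned in Frobenius norm and judged in spectral norm. We determine the cost of this practice for Gaussian series with a common autocorrelation decaying like $t^{-\alpha}$, $0<\alpha<1$. The smallest safe threshold is found with its constant, together with the exponent of the spectral loss below it. The soft threshold that exactly minimizes the Frobenius loss is shown to lose a factor $p^{\gamma_*+o(1)}$ in spectral norm, where $\gamma_*\in[0,1/2]$ is an explicit function of $(\log p)/r$ and $r$ is a temporal stable rank. For $\alpha<1/2$ and $p\ge n$, its spectral loss diverges, although a threshold just over twice as large gives a consistent estimator. Gap-block cross-validation for soft thresholding is proved to attain the best rate when $\log p\ll r$ and to lose a factor $p^{1+o(1)}$ when $\log p\gg r$. A rule based on row medians works in all regimes.

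*Keywords and phrases:* Large covariance matrix, generalized thresholding, long memory process, spectral norm, cross-validation, false discoveries, phase transition.

## 1. Introduction.

Let $X_1,\dots,X_n$ be consecutive observations of a $p$-variate time series with unknown mean $\mu_p$ and sparse covariance matrix $\Sigma=(\sigma_{kl})$. A standard estimator of $\Sigma$ thresholds the entries of

$$\hat\Sigma=(\hat\sigma_{kl})=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^T$$

at a level $\tau$ [Bickel and Levina (2008); Rothman, Levina and Zhu (2009)]. Motivated by resting-state fMRI, Shu and Nan (2014) obtained convergence rates for this estimator under long memory, and Shu and Nan (2019) sharpened them. These theorems take $\tau$ to be a sufficiently large multiple of a noise level.

In practice $\tau$ is chosen to minimize an estimate of the Frobenius loss. For i.i.d. Gaussian data, Bickel and Levina (2008) justified cross-validation (CV) in Frobenius norm. Cai and Liu (2011) proved that Frobenius CV for their adaptive estimator also attains the optimal spectral rate. Shu and Nan (2014) kept the Frobenius criterion for long memory data, inserted gaps between training and validation blocks, and evaluated the outcome in spectral norm. They left the theory of their CV open.

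We ask a question that comes before that one. *If the Frobenius-optimal threshold were known exactly, would it be a good threshold in spectral norm?*

Under long memory it need not be, even when all series have the same variance and the same autocorrelation. The Frobenius loss tolerates about $p$ false discoveries, wherever they are placed. Long memory concentrates them on the few series whose realized low-frequency component happens to be large. As the memory grows, they first form hubs, then a dense core, and finally a clique on about $\sqrt p$ nodes. We compute the resulting exponents exactly. We then show that gap-block CV undergoes a transition at the same scale of $\log p$, and we give a selection rule that is valid on both sides.

Section 2 describes the model and related work. Section 3 treats general thresholds and the Frobenius-optimal threshold. Section 4 is devoted to data-driven thresholds, and all proofs are collected in Section 5.

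## 2. Temporal dependence.

The spectral, Frobenius and entrywise maximum norms are denoted by $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Limits are taken as $n\to\infty$, with $p=p(n)\to\infty$ and $L=\log p$. Positive constants $c,C$ do not depend on $n$ or $p$ and may change between lines. We abbreviate "with probability tending to one" to w.h.p. The relation $Y=p^{a+o_P(1)}$ means that $(\log Y)/L\to a$ in probability, and the corresponding inequalities are one-sided versions of it. We write $Y\asymp_P y$ if both $Y/y$ and $y/Y$ are $O_P(1)$.

### 2.1. The model.

For the data matrix $X_{p\times n}=(X_1,\dots,X_n)$, assume

$$\operatorname{vec}(X_{p\times n})\sim\mathcal N_{np}(1_n\otimes\mu_p,\ \Phi\otimes\Sigma),\qquad \Phi=(\phi(i-j))_{n\times n}.\tag{1}$$

Here $\phi$ is a fixed autocorrelation function with $\phi(t)\sim\theta t^{-\alpha}$ as $t\to\infty$, where $\theta>0$ and $0<\alpha<1$. The matrix $\Sigma$ may vary with $n$. It has unit diagonal and at most $d$ nonzero entries per row, with $d$ fixed.

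This dependence structure belongs to the class $\mathcal B(C,\alpha)$ of Shu and Nan (2014), whose simulations use $\phi(t)=0.6\,t^{-\alpha}$. It also covers long memory fractional Gaussian noise and ARFIMA processes.

A pair $(k,l)$ is *null* if $\sigma_{kl}=0$. A null pair with $|\hat\sigma_{kl}|>\tau$ is a *false discovery*.

### 2.2. Noise scales.

For $I\subset\{1,\dots,n\}$, let $P_I$ be the orthogonal projection onto the vectors that are supported on $I$ and sum to zero. Put

$$A_I=|I|^{-1}\Phi^{1/2}P_I\Phi^{1/2}.$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A=A_{\{1,\dots,n\}}$, and define

$$\lambda=\lambda_1,\qquad v=\sum_j\lambda_j^2,\qquad r=v/\lambda^2,\qquad \omega=\sqrt{2vL+4\lambda^2L^2}.$$

Thus $v$ is the variance of a null entry of $\hat\Sigma$, and $r$ is the stable rank of $A$. Lemma 1 below gives $\lambda\asymp n^{-\alpha}$ and

$$r\asymp\begin{cases}1,&\alpha<1/2,\\ \log n,&\alpha=1/2,\\ n^{2\alpha-1},&\alpha>1/2.\end{cases}$$

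All results assume the model of Subsection 2.1 together with

$$L=o(n^\alpha),\qquad 2L/r\to\kappa\in[0,\infty].\tag{2}$$

The first condition is equivalent to $\omega\to0$, and the second always holds along subsequences. If $\alpha<1/2$, then $\kappa=\infty$. Finally, put

$$w=\lim\frac{2\lambda L}{\omega}=\sqrt{\frac{\kappa}{1+\kappa}},\qquad g=\lim\frac{\sqrt{2vL}}{\omega}=\sqrt{\frac1{1+\kappa}},$$

so that $w^2+g^2=1$.

### 2.3. Comparison to existing results.

In this model, Theorem 1 of Shu and Nan (2019) gives a spectral loss $O_P(\omega)$ at $\tau=M\omega$ for a sufficiently large $M$. We show that the critical value is $M=1$ and describe the loss below it. Song (2011) studied Frobenius CV for weakly dependent series. Xu et al. (2026) adopted gap-block CV as a tuning device, and Zhang and Gao (2026) used a buffered version without theoretical justification. We know of no earlier spectral norm analysis of a Frobenius-tuned threshold under long memory.

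Spurious structure in correlation networks has been noticed before. Hero and Rajaratnam (2012) counted false hubs for a fixed number of independent observations. Bialonski, Wendler and Lehnertz (2011) showed that short records and low-frequency content inflate clustering. Haas, Goswami and von Luxburg (2022) described a degree bias caused by *unequal* autocorrelations. In (1), all series have the same centered law, so every null entry has the same distribution. The effect studied here therefore cannot be removed by standardizing entries by their true variances.

## 3. Main results.

A generalized thresholding function [Rothman, Levina and Zhu (2009)] satisfies

$$|s_\tau(z)|\le|z|,\qquad s_\tau(z)=0\ \text{ for }|z|\le\tau,\qquad |s_\tau(z)-z|\le\tau.$$

Examples are the hard rule $z\mathbf 1(|z|>\tau)$ and the soft rule $\operatorname{sign}(z)(|z|-\tau)_+$. Write $S_\tau(\hat\Sigma)=(s_\tau(\hat\sigma_{kl}))$ and

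$$\ell(\tau)=\|S_\tau(\hat\Sigma)-\Sigma\|_2.$$

### 3.1. Generalized thresholding at every level.

For $i=1,2$ and $u\ge0$, define

$$J_i(u)=\min\{ia+z^2:\ a,z\ge0,\ wa+gz\ge u\}=\begin{cases}u^2/g^2,&2wu<ig^2,\\[2pt] \dfrac{iu}{w}-\dfrac{i^2g^2}{4w^2},&\text{otherwise},\end{cases}$$

and

$$\gamma(u)=\max\Big\{0,\ \frac{1-u^2}{2},\ 1-J_1(u)\Big\}.$$

Each $J_i$ is continuous and strictly increasing. If $a+z^2<1$, then $wa+gz\le\sqrt{a^2+z^2}<1$. Hence $\gamma(1)=0$.

**Theorem 1 (Spectral loss).** *Let $s_\tau$ be any generalized thresholding function.*

*(i) For every $u>1$ there is a constant $C$ such that, w.h.p., $\ell(\tau)\le C\tau$ for all $\tau\ge u\omega$.*

*(ii) Let $\tau$, which may depend on the data, satisfy $\tau/\omega\to u\in[0,1]$ in probability. Then $\ell(\tau)\le\omega p^{\gamma(u)+o_P(1)}$. If $u<1$, then $\ell(\tau)\ge\omega p^{(1-u^2)/2+o_P(1)}$. If $u<1$ and $\kappa>0$, then*

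$$\ell(\tau)=\omega\,p^{\gamma(u)+o_P(1)}.$$

**Remark 1.** The term $(1-u^2)/2$ comes from a hub with about $p^{1-u^2}$ false discoveries. The term $1-J_1(u)$ comes from a core of about $p^{1-a}$ series with large scores on the leading temporal component. A similar competition governs the top eigenvalue of random graphs with given expected degrees [Chung, Lu and Vu (2003)].

### 3.2. The Frobenius-optimal threshold.

Let $\tau_F$ be any minimizer of $\|S_\tau(\hat\Sigma)-\Sigma\|_F$ over $\tau\ge0$. Define

$$(u_*,\gamma_*)=\begin{cases}\Big(g,\ \dfrac{\kappa}{2(1+\kappa)}\Big),&0\le\kappa\le1,\\[8pt]\Big(\dfrac1{2w},\ \dfrac12-\dfrac1{4\kappa}\Big),&1\le\kappa\le\infty.\end{cases}$$

**Theorem 2 (Cost of Frobenius tuning).**

*(i) For soft thresholding and every sequence $\Sigma$ in the model, $\tau_F/\omega\to u_*$ in probability, $\inf_\tau\ell(\tau)\asymp_P\omega$, and*

$$\frac{\ell(\tau_F)}{\inf_\tau\ell(\tau)}=p^{\gamma_*+o_P(1)}.$$

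*(ii) For hard thresholding and $\kappa>0$, there is a sequence of tridiagonal matrices $\Sigma$ for which $\ell(\tau_F)=\omega p^{\gamma_*+o_P(1)}$, whereas $\inf_\tau\ell(\tau)=O_P(\omega)$.*

**Remark 2.** The exponent $\gamma_*$ vanishes only when $\log p=o(r)$. It is determined by hubs for $0<\kappa<1$ and by the dense core for $\kappa>1$.

**Remark 3.** Take soft thresholding with $\alpha<1/2$. Then $\tau_F\sim\lambda\log p$ and

$$\ell(\tau_F)=n^{-\alpha}p^{1/2+o_P(1)},\qquad \ell\big((2+\varepsilon)\tau_F\big)=O_P(n^{-\alpha}\log p)$$

for every $\varepsilon>0$. The first quantity diverges whenever $p\ge n$, while the second tends to zero. The false discoveries at $\tau_F$ contain a clique on $p^{1/2-o_P(1)}$ nodes. All of this holds even for $\Sigma=I$, when the $p$ series are independent.

## 4. Cross-validation.

Fix $c_0\in(0,1)$. Call $I\subset\{1,\dots,n\}$ *admissible* if it is a union of at most two intervals and $|I|\ge c_0n$. A *split* $(I,I')$ consists of an admissible training set $I$ and an admissible validation interval $I'$ at distance at least $c_0n$ from $I$. Let $\hat\Sigma_I$ be the sample covariance matrix of the observations indexed by $I$.

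Take a fixed number $H$ of splits, chosen independently of the data, and let $\hat\tau$ be any minimizer over $\tau\ge0$ of

$$\mathrm{CV}(\tau)=\sum_{h=1}^H\|S_\tau(\hat\Sigma_{I_h})-\hat\Sigma_{I_h'}\|_F^2.$$

This includes the procedure of Shu and Nan (2014) with fixed numbers of blocks, when every threshold is a candidate.

**Theorem 3 (Gap-block CV).** *Consider soft thresholding.*

*(i) If $\kappa=0$, then $\ell(\hat\tau)=O_P(\omega)$. For $\alpha>1/2$ this is the i.i.d. rate $\sqrt{(\log p)/n}$.*

*(ii) If $\kappa=\infty$, then $\hat\tau\le Cr\lambda$ w.h.p. and $\ell(\hat\tau)=\omega p^{1+o_P(1)}$.*

*(iii) If $\alpha<1/2$, then both $\ell(\hat\tau)$ and $\|S_{\hat\tau}(\hat\Sigma)-\Sigma\|_F$ are $\asymp_P pn^{-\alpha}$. These are the orders of the losses of $\hat\Sigma$ itself.*

Thus, when $\log p\asymp\log n$, the procedure is valid for $\alpha>1/2$ and fails in both norms for $\alpha<1/2$. This failure has a different cause from that in Theorem 2. A gap proportional to $n$ does not decorrelate the validation block from the leading component of the training data, so CV rewards large false discoveries.

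The critical level $\omega$ can instead be estimated directly. Let $z_0$ be the median of $|\mathcal N(0,1)|$, and put

$$\hat\omega=z_0^{-1}\sqrt{2\log p}\ \max_k\ \operatorname{median}_l|\hat\sigma_{kl}|.$$

**Theorem 4 (Row median rule).** *For every $\kappa\in[0,\infty]$, $\hat\omega/\omega\to1$ in probability. Consequently, $\ell(u\hat\omega)=O_P(\omega)$ for every $u>1$ and every generalized thresholding function. This conclusion fails for every $u<1$.*

For the sample correlation matrix $\hat R$, only off-diagonal entries are thresholded.

**Corollary 1.** *Theorems 1, 3(iii) and 4 remain true when sample correlations replace sample covariances throughout. So does Theorem 2(i), provided at least $cp$ off-diagonal entries of $\Sigma$ have absolute value at least $c$.*

**Remark 4.** Theorem 3 does not cover $0<\kappa<\infty$. The constant behind parts (ii) and (iii) comes from a compactness argument and may be small, so those parts need not be visible at the dimensions simulated by Shu and Nan (2014). Our negative results apply to any class containing model (1). The positive results are proved only for a common autocorrelation function.

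## 5. Proofs.

We first fix a representation of the data and prove five lemmas. We may write $X_{p\times n}=\mu_p1_n^T+\Xi\Phi^{1/2}$, where the columns of $\Xi=(\xi_{kj})$ are i.i.d. $\mathcal N_p(0,\Sigma)$. Then $\hat\Sigma_I=\Xi A_I\Xi^T$. By rotation invariance we may work in an eigenbasis of any one $A_I$. Unless stated otherwise we use that of $A$, so that

$$\hat\sigma_{kl}=\sum_j\lambda_j\xi_{kj}\xi_{lj}.$$

Greedy coloring partitions $\{1,\dots,p\}$ into at most $d$ *color classes*, within each of which distinct indices form null pairs. Let $\mathcal C$ be a largest class, so $|\mathcal C|\ge p/d$. Given the row $\xi_k$, the rows $\xi_l$ with $(k,l)$ null and $l$ in one color class are i.i.d. $\mathcal N_n(0,I)$.

We use two inequalities repeatedly. For independent standard normal $Z_j$ and $a_j\ge0$, Lemma 1 of Laurent and Massart (2000) gives

$$P\Big[\Big|\sum_ja_j(Z_j^2-1)\Big|>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big]\le2e^{-t}.\tag{3}$$

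For a binomial variable $Z$, Bernstein's inequality gives

$$P\big[EZ/2-CL\le Z\le2EZ+CL\big]\ge1-2p^{-3}.\tag{4}$$

**Lemma 1.** *Uniformly over admissible $I$, the following hold.*

*(a) $\|A_I\|_2\asymp n^{-\alpha}$, $\|A_I\|_F^2\le Cv$ and $0\le1-\operatorname{tr}A_I\le C\lambda$. Also $\lambda_K/\lambda\to0$ whenever $K=K(n)\to\infty$.*

*(b) If $\alpha<1/2$, then $v\asymp n^{-2\alpha}$. If $\alpha\ge1/2$, then $\|A_I\|_F^2\sim|I|^{-1}\sum_{|t|<n}\phi(t)^2$.*

*(c) For $t\ge1$, each entry of $\hat\Sigma_I-\Sigma$ exceeds $C(\sqrt{vt}+\lambda t)$ in absolute value with probability at most $4e^{-t}$. Hence its fourth moment is at most $Cv^2$, and $\|\hat\Sigma_I-\Sigma\|_{\max}\le C\omega$ w.h.p.*

**Proof.** We use the usual scaling limit of long memory Toeplitz matrices [see Merlevède, Najim and Tian (2019)]. Identify $\mathbb R^n$ isometrically with step functions in $L^2[0,1]$. Then $n^{\alpha-1}\Phi$ becomes the integral operator $\mathcal K_n$ with kernel $n^\alpha\phi(\lceil nx\rceil-\lceil ny\rceil)$.

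On $|x-y|\ge\varepsilon$, this kernel converges uniformly to $\theta|x-y|^{-\alpha}$. By the Schur test, the parts of both kernels on $|x-y|<\varepsilon$ have operator norm at most $C\varepsilon^{1-\alpha}+o(1)$. So $\mathcal K_n$ converges in norm to the operator $\mathcal K$ with kernel $\theta|x-y|^{-\alpha}$, and $\mathcal K$ is compact. Since $A\preceq\Phi/n$, we get $\lambda_j\le n^{-\alpha}\{\lambda_j(\mathcal K)+o(1)\}$ uniformly in $j$.

Let $f$ equal $1$ on the first half and $-1$ on the second half of an interval of length $b$. Then $\langle f,\mathcal Kf\rangle$ is a positive multiple of $(2^\alpha-1)b^{2-\alpha}$. Every admissible set contains an interval of length at least $c_0n/2$, so $\|A_I\|_2\ge cn^{-\alpha}$. The rest of (a) follows from $A_I\preceq(n/|I|)A$ and $1-\operatorname{tr}A_I=|I|^{-2}1_I^T\Phi1_I$.

For $\alpha<1/2$, we have $\lambda^2\le v\le n^{-2}\|\Phi\|_F^2\le Cn^{-2\alpha}$. For $\alpha\ge1/2$,

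$$\|\Phi_{II}\|_F^2=|I|\sum_{|t|<n}\phi(t)^2+O(n^{2-2\alpha}),$$

and the error term is of smaller order. Centering changes $\Phi_{II}$ by a matrix of rank at most two and norm $O(n^{1-\alpha})$. This proves (b). Part (c) follows from (a), (3) and the identity $4xy=(x+y)^2-(x-y)^2$. $\square$

From now on let $K=\lceil\sqrt L\rceil$, and put

$$x_k^2=\frac1{2L}\sum_{j\le K}\xi_{kj}^2,\quad G_{kl}=\sum_{j>K}\lambda_j\xi_{kj}\xi_{lj},\quad q_k=\sum_{j>K}\lambda_j^2\xi_{kj}^2,\quad Q_k=\sum_j\lambda_j^2\xi_{kj}^2,$$

with $x_k\ge0$. For a null pair, given $\xi_k$, we have $G_{kl}\sim\mathcal N(0,q_k)$ and $\hat\sigma_{kl}\sim\mathcal N(0,Q_k)$.

Define $e(b)=0$ for $b\le0$ and $e(b)=b^2/g^2\in(0,\infty]$ for $b>0$. The expression $p^{-\infty+o(1)}$ denotes a quantity smaller than every fixed power of $1/p$.

**Lemma 2.** *Fix $x,u\ge0$ and $b\in\mathbb R$, and let $(k,l)$ be null.*

*(a) $P[x_k\ge x]\le p^{-x^2+o(1)}$.*

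*(b) There is an event $\mathcal E_k$, determined by $q_k$ and of probability at least $1-2p^{-3}$, on which $P[G_{kl}\ge b\omega\mid\xi_k]=p^{-e(b)+o(1)}$ uniformly.*

*(c) $2L\max_kQ_k/\omega^2\to1$ in probability.*

*(d) $P[|\hat\sigma_{kl}|>u\omega]\le p^{-J_2(u)+o(1)}$.*

**Proof.** Part (a) follows from (3), because $K=o(L)$.

Next, $0\le v-Eq_k\le K\lambda^2=o(\omega^2/L)$. By (3) with $t=3L$, outside an event of probability $2p^{-3}$,

$$|q_k-Eq_k|\le C(\lambda_K\sqrt{vL}+\lambda_K^2L)=o(\omega^2/L).$$

There $2Lq_k/\omega^2=g^2+o(1)$, and (b) follows from the normal tail.

For (c), note that $\lambda^2\xi_{k1}^2\le Q_k-q_k\le2L\lambda^2x_k^2$. We have $\max_{k\in\mathcal C}\xi_{k1}^2/(2L)\to1$ in probability, and $\max_kx_k\le1+o_P(1)$ by (a). The limit in (c) is therefore $g^2+w^2=1$.

For (d), use $Ee^{t\hat\sigma_{kl}}=\prod_j(1-t^2\lambda_j^2)^{-1/2}$ with $t=yL/\omega$, where $y\ge0$ and $yw<2$. The first $K$ factors contribute $e^{O(K)}$. The others contribute at most $\exp\{(1+o(1))t^2v/2\}=p^{y^2g^2/4+o(1)}$. Chernoff's bound gives (d), since the supremum of $yu-y^2g^2/4$ over these $y$ is $J_2(u)$. $\square$

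**Lemma 3.** *Fix $a\in[0,1)$, and let*

$$\mathcal D=\Big\{k\in\mathcal C:\ \xi_{k1}\ge\sqrt{2aL},\ \sum_{j=2}^K\xi_{kj}^2\le2K\Big\}.$$

*Then $|\mathcal D|=p^{1-a+o_P(1)}$, and*

$$\hat\sigma_{kl}\ge(wa-o(1))\omega+G_{kl}\qquad\text{for all }k,l\in\mathcal D.\tag{5}$$

*For fixed $b$, put $Z_k^\pm(b)=\#\{l\in\mathcal D\setminus\{k\}:\pm G_{kl}\ge b\omega\}$. Uniformly in $k\in\mathcal D$,*

$$Z_k^\pm(b)\le p^{(1-a-e(b))_++o_P(1)},$$

*with equality when $1-a-e(b)>0$.*

**Proof.** Indices in $\mathcal C$ enter $\mathcal D$ independently, each with probability $p^{-a+o(1)}$. For $k,l\in\mathcal D$, the first $K$ terms of $\hat\sigma_{kl}$ sum to at least $2a\lambda L-2K\lambda$, which gives (5).

The set $\mathcal D$ depends only on the first $K$ columns of $\Xi$. Given those columns and $\xi_k$, each $Z_k^\pm(b)$ is binomial with $|\mathcal D|-1$ trials. Apply Lemma 2(b), (4) and a union bound over $k$. $\square$

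The next lemma shows that a gap does not remove the dependence between training and validation data. Its proof uses a one-dimensional form of the unique continuation property of Riesz potentials [Riesz (1938); Ghosh, Salo and Uhlmann (2020)].

**Lemma 4.** *Let $(I,I')$ be a split, and let $y$ be a unit leading eigenvector of $A_I$. For large $n$, uniformly over splits,*

$$y^TA_{I'}y\ge c\lambda,\qquad \operatorname{tr}(A_IA_{I'})\le C\lambda^2.$$

**Proof.** The trace equals $\|P_I\Phi P_{I'}\|_F^2/(|I||I'|)$, which is at most $\sup_{t\ge c_0n}\phi(t)^2\le C\lambda^2$.

Write $y=\Phi^{1/2}f_n/(f_n^T\Phi f_n)^{1/2}$, where $f_n$ is a unit leading eigenvector of $P_I\Phi P_I$. Then

$$y^TA_{I'}y=\frac{\|P_{I'}\Phi f_n\|^2}{|I'|\,f_n^T\Phi f_n}\ge c\lambda\|P_{I'}\mathcal K_nf_n\|^2.$$

Suppose the last norm tends to zero along some sequence of splits. Pass to a subsequence on which $f_n$ converges weakly to some $f$ and $I'/n$ converges to an interval $[t_0-b,t_0+b]$ with $b>0$. The function $f$ vanishes on this interval.

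Compactness gives $\mathcal K_nf_n\to\mathcal Kf$ in $L^2$. Hence $\mathcal Kf$ is constant near $t_0$. Also $\langle f,\mathcal Kf\rangle=\lim\langle f_n,\mathcal K_nf_n\rangle>0$ by Lemma 1(a).

Differentiating $\mathcal Kf$ at $t_0$ yields

$$\int_0^1 f(t)\,|t-t_0|^{-\alpha}(t-t_0)^{-m}\,dt=0,\qquad m=1,2,\dots$$

By the Stone–Weierstrass theorem, polynomials in $(t-t_0)^{-1}$ are dense in the continuous functions on $\{t\in[0,1]:|t-t_0|\ge b\}$. Thus $f(t)|t-t_0|^{-\alpha}(t-t_0)^{-1}=0$ almost everywhere on that set. So $f=0$, a contradiction. $\square$

For a split and a null pair, let $T$ and $V$ be the corresponding entries of $\hat\Sigma_I$ and $\hat\Sigma_{I'}$. Work in a basis in which $A_I=\operatorname{diag}(\nu_1,\dots,\nu_n)$ with $\nu_1\ge\nu_2\ge\cdots$. Then $T=\zeta^TA_I\zeta'$ and $V=\zeta^TA_{I'}\zeta'$ for independent standard normal vectors $\zeta,\zeta'$. Put

$$Q=\sum_j\nu_j^2\zeta_j^2,\qquad \pi(q)=P[|\mathcal N(0,q)|>\tau],\qquad m_j=E[\zeta_j^2\pi(Q)].$$

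**Lemma 5.** *For soft thresholding, all large $n$ and all $\tau\ge0$,*

$$\frac{c\tau}{r}E|s_\tau(T)|\le E[s_\tau(T)V]\le C\lambda^2m_1.$$

**Proof.** Let $M$ be symmetric. Gaussian integration by parts in $\zeta'$ [Stein (1981)] and the sign symmetry of $\zeta$ give

$$E[s_\tau(T)\,\zeta^TM\zeta']=E[\zeta^TA_IM\zeta\ \pi(Q)]=\sum_j\nu_jM_{jj}m_j.$$

Exchanging $\zeta_1$ and $\zeta_j$ turns $Q$ into $\tilde Q$, where $Q-\tilde Q=(\nu_1^2-\nu_j^2)(\zeta_1^2-\zeta_j^2)$. Since $\pi$ is nondecreasing,

$$2(m_1-m_j)=E\big[(\zeta_1^2-\zeta_j^2)\{\pi(Q)-\pi(\tilde Q)\}\big]\ge0.$$

With $M=A_{I'}$, Lemma 4 now gives $c\lambda^2m_1\le E[s_\tau(T)V]\le C\lambda^2m_1$. With $M=A_I$, we get $\tau E|s_\tau(T)|\le E[s_\tau(T)T]\le Cvm_1$. Combine these bounds. $\square$

### Proof of Theorem 1.

By Lemma 1(c), w.h.p. every entry of $S_\tau(\hat\Sigma)-\Sigma$ is at most $\tau+C\omega$ in absolute value, simultaneously for all $\tau$.

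*Part (i).* W.h.p., $2LQ_k\le u\omega^2$ for all $k$. If $\xi_k$ satisfies this inequality, a null entry in row $k$ exceeds $u\omega$ in absolute value with conditional probability at most $2p^{-u}$. The probability of $m$ such entries in one color class is at most $(2p^{1-u})^m$.

Choose $m$ with $m(u-1)>1$ and take a union bound over rows and classes. W.h.p., for all $\tau\ge u\omega$, each row of the symmetric error matrix has at most $d(m+1)$ nonzero entries. This proves (i).

*Upper bound in (ii).* The non-null entries contribute $O_P(\omega)$. It therefore suffices to bound the norm of the adjacency matrix of false discoveries.

Let $1/\delta$ be a positive integer. W.h.p., $|\tau/\omega-u|\le\delta$ and the sets

$$\mathcal V_x=\{k:x\le x_k<x+\delta\},\qquad x=0,\delta,\dots,1,$$

cover all indices. For $k\in\mathcal V_x$, $l\in\mathcal V_y$ and large $n$,

$$|\hat\sigma_{kl}-G_{kl}|\le2\lambda Lx_kx_l\le(wxy+4\delta)\omega.$$

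A false discovery in this block thus requires $|G_{kl}|\ge b\omega$, where $b=u-wxy-5\delta$.

For a null pair, $x_l$ and $G_{kl}$ are independent given $\xi_k$. Apply Lemma 2(a,b) and (4) in each color class. All row sums of the block are at most $p^{(1-y^2-e(b))_++o_P(1)}$. The same bound holds for column sums, with $x$ in place of $y$. The squared norm is at most the largest row sum times the largest column sum. So the block has norm at most $p^{\chi+o_P(1)}$, where

$$\chi=\tfrac12\big\{(1-x^2-e(b))_++(1-y^2-e(b))_+\big\}.$$

Put $u'=(u-5\delta)_+$. If $e(b)=\infty$, then $\chi=0$. Otherwise $z=\sqrt{e(b)}$ satisfies $wxy+gz\ge u'$.

- If both terms of $\chi$ are positive, then $\chi\le1-xy-z^2\le1-J_1(u')$.
- If only one is positive, say the second, then $u'\le wy+gz\le\sqrt{y^2+z^2}$, so $\chi\le(1-u'^2)/2$.

Hence $\chi\le\gamma(u')$ in all cases. Sum over the finitely many blocks and let $\delta\downarrow0$.

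*Lower bound from a hub.* Let $u<u'<1$. Apply (4) conditionally on each row, and take a union bound. By Lemma 2(c), the row maximizing $Q_k$ has at least $p^{1-u'^2+o_P(1)}$ null entries exceeding $u'\omega$ in absolute value. W.h.p., each retains absolute value at least $(u'-u)\omega/2$ after thresholding. The spectral norm dominates the Euclidean norm of a row. Letting $u'\downarrow u$ gives the exponent $(1-u^2)/2$.

*Lower bound from a dense core.* Suppose $w>0$ and $J_1(u)<1$. Given $\varepsilon>0$, choose $a>0$ and $z\ge0$ with

$$wa+gz>u,\qquad a+z^2<\min\{1,J_1(u)+\varepsilon\}.$$

Take $0<4\delta<\min\{wa,\ wa+gz-u\}$, and put

$$b_+=u-wa+3\delta,\qquad b_-=u+wa-2\delta.$$

Then $b_+<gz$ and $b_->\max(b_+,0)$. It follows that $e(b_+)\le z^2$ and $e(b_-)>e(b_+)$.

By (5), w.h.p. the following holds for all distinct $k,l\in\mathcal D$. If $G_{kl}\ge b_+\omega$, then $\hat\sigma_{kl}\ge(u+2\delta)\omega$, so $s_\tau(\hat\sigma_{kl})\ge\delta\omega$. If $G_{kl}>-b_-\omega$, then $\hat\sigma_{kl}\ge-\tau$, so $s_\tau(\hat\sigma_{kl})\ge0$. By Lemma 3, every row sum of the error matrix restricted to $\mathcal D\times\mathcal D$ is therefore at least

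$$\delta\omega Z_k^+(b_+)-C\omega\{Z_k^-(b_-)+1\}\ge\omega p^{1-a-z^2+o_P(1)}.$$

Evaluate the quadratic form at $1_{\mathcal D}/\sqrt{|\mathcal D|}$ and let $\varepsilon\downarrow0$. $\square$

### Proof of Theorem 2.

The formula for $J_2$ gives $J_2(u_*)=1$. We next check that $\gamma(u_*)=\gamma_*$. For $\kappa\le1$, the hub exponent is $\kappa/(2+2\kappa)$, while

$$1-J_1(u_*)=\Big(1-\frac1{2\sqrt\kappa}\Big)_+^2\le\frac\kappa4\le\frac\kappa{2+2\kappa}.$$

For $\kappa\ge1$, we have $1-J_1(u_*)=1/2-1/(4\kappa)$. This is at least the hub exponent $3/8-1/(8\kappa)$.

Write the squared Frobenius loss as $\mathcal L_0(\tau)+\mathcal L_1(\tau)$, the sums over null and non-null pairs. For either thresholding rule and $u>u_*$, Lemmas 1(c) and 2(d) give

$$\mathcal L_0(u\omega)=o_P(p\omega^2),\qquad \mathcal L_1(u\omega)=O_P(p\omega^2).\tag{6}$$

For $u<u_*$, choose $a,z\ge0$ and $\delta>0$ with $2a+z^2<1$ and $wa+gz\ge u+3\delta$. Lemma 3 with $b=u+2\delta-wa$ produces at least $p^{2-2a-z^2+o_P(1)}$ null entries of size at least $(u+\delta)\omega$. Hence $\inf_{\tau\le u\omega}\mathcal L_0(\tau)/(p\omega^2)\to\infty$ in probability. Comparison with (6) shows that

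$$\tau_F/\omega\ge u_*-o_P(1).\tag{7}$$

*Part (i).* Put $\Lambda(\tau)=\sum_{k,l}\min(\sigma_{kl}^2,\tau^2)$. Soft thresholding is 1-Lipschitz, so Lemma 1(c) gives

$$\sup_\tau\big|\mathcal L_1(\tau)^{1/2}-\Lambda(\tau)^{1/2}\big|=O_P(\sqrt{pv})=o_P(\sqrt p\,\omega).\tag{8}$$

Let $u_*<u<u'$. We have $\Lambda(u\omega)\le dpu^2\omega^2$. For large $n$ and all $\tau\ge u'\omega$, the diagonal entries give

$$\Lambda(\tau)-\Lambda(u\omega)\ge p(u'^2-u^2)\omega^2.$$

By (6) and (8), $\tau_F<u'\omega$ w.h.p. Together with (7), this proves $\tau_F/\omega\to u_*$.

It follows from (8) that, w.h.p.,

$$\inf_\tau\ell(\tau)\ge p^{-1/2}\|S_{\tau_F}(\hat\Sigma)-\Sigma\|_F\ge c\omega.$$

Theorem 1 gives the remaining assertions. When $\kappa=0$, only its upper bounds are needed.

*Part (ii).* Fix $b>u_*$, and let $\Sigma$ be tridiagonal with adjacent entries $b\omega$. It is positive definite for large $n$. Take $u_*<u<b<u'$. Since $v=o(\omega^2)$, all but $o_P(p)$ of the adjacent entries of $\hat\Sigma$ lie in $(u\omega,u'\omega)$.

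The squared Frobenius loss at $u\omega$ is therefore $o_P(p\omega^2)$. W.h.p., it is at least $pb^2\omega^2$ at every $\tau\ge u'\omega$. Thus $\tau_F/\omega\le b+o_P(1)$. A diagonal argument gives $b=b_n\downarrow u_*$ for which $\tau_F/\omega\to u_*$. Now apply Theorem 1. $\square$

For the clique in Remark 3, note that $g=0$. Lemma 2(b) then gives $\max|G_{kl}|=o_P(\omega)$ over null pairs. By (5), $\mathcal D$ is w.h.p. a clique of false discoveries for every fixed $a\in(1/2,1)$.

### Proof of Theorem 3.

Condition on the splits, and put $F_\tau=s_\tau(T)^2-2s_\tau(T)V$. Up to a term free of $\tau$, the criterion equals $W_0(\tau)+W_1(\tau)$. Here $W_0$ sums $F_\tau$ over splits and null pairs, and $W_1\ge0$ is the contribution of non-null pairs. As in (8),

$$\sup_\tau\big|W_1(\tau)^{1/2}-\{H\Lambda(\tau)\}^{1/2}\big|=o_P(\sqrt p\,\omega).\tag{9}$$

Each pair of rows is independent of all but at most $4dp$ other pairs. Hence, for any square-integrable function $F$ of two independent rows,

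$$\operatorname{Var}\Big[\sum_{(k,l)\text{ null}}F(\xi_k,\xi_l)\Big]\le4dp^3EF^2.\tag{10}$$

*Part (i).* Here $L=o(r)$, so $\alpha\ge1/2$ and $\omega^2\sim2vL$. Fix $u>1$ with $u^2(1-c_0)<1$. Consider one split, and let $0\le\tau\le u\omega$. Write $v_I=\|A_I\|_F^2$ and $\pi_\tau=P[|T|>\tau]$. By Lemma 1(b), $v/v_I\le1-c_0+o(1)$.

Put $Q'=Q-\nu_1^2\zeta_1^2$. For each fixed $\delta>0$, inequality (3) gives

$$P[Q'<(1-\delta)v_I]\le2e^{-cr}=o(p^{-2}).$$

Choosing $\delta$ small, we find $\varepsilon>0$ such that $\pi_\tau\ge p^{-1+2\varepsilon}$ for all these $\tau$ and large $n$.

The standard normal hazard rate at $x\ge0$ is at most $x+1$. For $q\ge v_I/2$, this yields

$$\frac{\partial}{\partial q}\log\pi(q)\le\frac{CL}{v},\qquad P\big[|\mathcal N(0,q)|>\tau+\sqrt{v/L}\big]\ge c\,\pi(q).$$

The first bound gives $\pi(Q)\le\pi(Q')\exp(CL\zeta_1^2/r)$ on $\{Q'\ge v_I/2\}$. Since $Q'$ is independent of $\zeta_1$ and $L/r\to0$, we get $m_1\le C\pi_\tau$. The second bound gives $Es_\tau(T)^2\ge c(v/L)\pi_\tau$. By Lemma 5 and $\lambda^2=o(v/L)$,

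$$EF_\tau\ge c\,\omega^2L^{-2}\pi_\tau.$$

Moreover, Lemma 1(c) and $\pi_\tau\ge1/p$ give

$$EF_\tau^2\le CE\big[(T^4+V^4)\mathbf 1(|T|>\tau)\big]\le C\omega^4\pi_\tau.$$

By (10) and Chebyshev's inequality, outside an event of probability $CL^4p^{-2\varepsilon}$,

$$\sum_{\rm null}F_\tau\ge cp^2\omega^2L^{-2}\pi_\tau,\qquad \sum_{\rm null}\mathbf 1(|T|>\tau)\le2p^2\pi_\tau.\tag{11}$$

Thus (11) holds w.h.p. for all splits and all points of a grid of mesh $\omega L^{-3}$ in $[0,u\omega]$ starting at zero. For $\tau'\ge\tau$,

$$|F_{\tau'}-F_\tau|\le2(|T|+|V|)(\tau'-\tau)\mathbf 1(|T|>\tau).$$

W.h.p., all $|T|$ and $|V|$ are at most $C\omega$. So within a grid cell the first sum in (11) changes by at most $Cp^2\omega^2L^{-3}\pi_\tau$. We conclude that, w.h.p.,

$$\inf_{\tau\le u\omega}W_0(\tau)\ge p^{1+\varepsilon}\omega^2.$$

For a large constant $M$, w.h.p. $W_0(\tau)=0$ for all $\tau\ge M\omega$. By (9), w.h.p. $W_1(M\omega)\le Cp\omega^2$ and $W_1(\tau)\ge cp\min(\tau^2,1)$ for all such $\tau$. Therefore $u\omega\le\hat\tau\le C\omega$ w.h.p., and Theorem 1(i) applies.

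*Part (ii).* Now $r=o(L)$. Let $U(\tau)$ and $\Psi(\tau)$ be the sums over splits of $Es_\tau(T)^2$ and $EF_\tau$. The derivative of $Es_\tau(T)^2$ is $-2E|s_\tau(T)|$. Lemma 5 therefore gives $\Psi\le U+\tau U'/\beta$, with $\beta=C_1r$ for a constant $C_1$. Equivalently,

$$\beta\tau^{\beta-1}\Psi(\tau)\le\{\tau^\beta U(\tau)\}'.\tag{12}$$

Put $\tau_1=r\lambda$. There are constants $C_2,C_3,c_3$ such that, for every $M\ge1$,

$$U(\tau_1)\ge\lambda^2e^{-C_2r},\qquad U(M\tau_1)\le\lambda^2e^{(C_3-c_3M)r}.\tag{13}$$

For the first bound, Jensen's inequality gives $Es_\tau(T)^2\ge Es_\tau(\nu_1\zeta_1\zeta_1')^2$. Then restrict to $\zeta_1,\zeta_1'\ge\sqrt{(r+1)\lambda/\nu_1}$. For the second, the product formula for the moment generating function gives $Ee^{|T|/(2\nu_1)}\le e^{Cr}$.

Choose a constant $M\ge2$ with $M^{C_1}e^{C_3-c_3M}\le e^{-C_2}/2$. Integrating (12) over $[\tau_1,M\tau_1]$, and using (13) and $r\ge1$, we obtain

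$$(M^\beta-1)\min_{[\tau_1,M\tau_1]}\Psi\le M^\beta U(M\tau_1)-U(\tau_1)\le-\tfrac12\lambda^2e^{-C_2r}.$$

So some deterministic $\tau_0\le M\tau_1$ satisfies $\Psi(\tau_0)\le-\eta$, where $\eta=\lambda^2e^{-C_4r}=\lambda^2p^{-o(1)}$.

By (10), the standard deviation of $W_0(\tau_0)$ is $O(p^{3/2}v)=o(p^2\eta)$. By (9), $W_1(\tau_0)=O_P(p\omega^2)=o_P(p^2\eta)$. Hence, w.h.p.,

$$W_0(\tau_0)+W_1(\tau_0)\le-p^2\eta/2.$$

On the other hand, simultaneously for all $\tau\ge M'\tau_1$,

$$W_0(\tau)+W_1(\tau)\ge-2\sum_{\rm splits}\sum_{\rm null}|s_{M'\tau_1}(T)|\,|V|.$$

The right side has standard deviation $o(p^2\eta)$ and mean at least $-Cp^2\{vU(M'\tau_1)\}^{1/2}$. By (13), this mean is at least $-p^2\eta/4$ if the constant $M'$ is large. Therefore $\hat\tau\le M'r\lambda=o(\omega)$ w.h.p. Apply Theorem 1(ii) with $u=0$, for which $\gamma(0)=1$.

*Part (iii).* Here $r=O(1)$, so $\hat\tau\le M\lambda$ w.h.p. for a constant $M$. Thus

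$$\|S_{\hat\tau}(\hat\Sigma)-\Sigma\|_F\le\|\hat\Sigma-\Sigma\|_F+p\hat\tau=O_P(p\lambda).$$

Let $\mathcal D'=\{k\in\mathcal C:\xi_{k1}\ge\sqrt{M+1}\}$ and $y=1_{\mathcal D'}/\sqrt{|\mathcal D'|}$. W.h.p., $|\mathcal D'|\ge cp$. Given the first column of $\Xi$, the variables $\sum_ky_k\xi_{kj}$, $j\ge2$, are i.i.d. standard normal. By Lemma 1(a,b),

$$y^T\hat\Sigma y\ge(M+1)\lambda|\mathcal D'|+1-O_P(\lambda).$$

We have $y^T\Sigma y=1$, and thresholding changes the quadratic form by at most $\hat\tau|\mathcal D'|$. Hence $\ell(\hat\tau)\ge cp\lambda$ w.h.p. The same argument applies with $\tau=0$. $\square$

### Proof of Theorem 4.

Given $\xi_k$, the null entries of row $k$ divided by $\sqrt{Q_k}$ are standard normal, and they are independent within each color class. Apply Hoeffding's inequality in each class to the number whose absolute value is below $z_0\pm\delta$. Simultaneously over all rows, these counts differ from their means by $O_P(\sqrt{pL})=o_P(p)$.

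Each row has at most $d$ other entries. Hence its median is $z_0\sqrt{Q_k}\,(1+o_P(1))$, uniformly in $k$. Lemma 2(c) gives $\hat\omega/\omega\to1$, and Theorem 1 gives the other claims. $\square$

### Proof of Corollary 1.

By Lemma 1(c), each sample correlation is the corresponding sample covariance times $1+O_P(\omega)$, uniformly over entries. Null entries therefore move by $o_P(\omega)$, which is absorbed by the fixed margins in the proofs of Theorems 1 and 2. Row medians change by a factor $1+o_P(1)$, which suffices for Theorem 4.

On non-null pairs, the largest error remains $O_P(\omega)$ and the sum of squared errors remains $O_P(pv)$. In the proof of Theorem 2(i), the assumed $cp$ off-diagonal entries take over the role of the diagonal.

For Theorem 3(iii), $\eta\asymp\lambda^2$. Normalization changes $W_0(\tau)$ by at most $O_P(\omega)\sum(T^2+V^2)=o_P(p^2\lambda^2)$, uniformly in $\tau$. So again $\hat\tau\le C\lambda$ w.h.p. Finally,

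$$\|S_{\hat\tau}(\hat R)-S_{\hat\tau}(\hat\Sigma)\|_F=O_P(\omega\sqrt p+\omega p\lambda)=o_P(p\lambda),$$

and the bounds in the proof of Theorem 3(iii) carry over. $\square$
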